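\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\bi}{\mathbf i}
\newcommand{\vep}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tZ}{\widetilde Z}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1.}}

\begin{document}

\title{\bf Universality of Gibbs measures and the Parisi formula in mixed $p$-spin models with $k$-wise independent couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mixed $p$-spin models on $N$ sites whose couplings have a common law with zero mean and unit variance, assuming only that any $k$ of them are independent. If $k/(N\log^2N)\to\infty$, then the averaged law of any fixed number of replicas agrees asymptotically, in total variation, with the one under fully independent couplings of the same law. This holds at all temperatures and external fields, and it extends the Ghirlanda--Guerra identities to such disorders. If $k/N\to\infty$, then the Parisi formula holds. The order $N$ cannot be lowered. For the zero-field Sherrington--Kirkpatrick model at or below the critical temperature, we construct $cN$-wise independent Gaussian couplings, with $c>0$ small, under which the Parisi formula and the Ghirlanda--Guerra identities both fail. At sufficiently low temperature, the Parisi formula for this model also fails for some $cN$-wise independent Bernoulli couplings.

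\medskip
\noindent\emph{Keywords:} Mixed $p$-spin models; universality; limited independence; the Parisi formula; the Ghirlanda--Guerra identities

\medskip
\noindent\emph{Mathematics Subject Classification:} 82D30, 60K35, 82B44
\end{abstract}

\tableofcontents

\section{Introduction}

This paper asks how much of the joint law of the disorder is needed to determine a mean-field spin glass. For $\sigma\in\Sigma_N=\{-1,1\}^N$, consider the mixed $p$-spin Hamiltonian
\begin{equation}\label{H}
H_{N,\xi}(\sigma)=\sum_{p\ge2}\frac{\beta_p}{N^{(p-1)/2}}\sum_{\bi\in\{1,\dots,N\}^p}\xi_\bi\sigma_\bi+h\sum_{i=1}^N\sigma_i,
\qquad \sigma_\bi=\sigma_{i_1}\cdots\sigma_{i_p},
\end{equation}
where $h\in\R$ and $\sum_p2^p\beta_p^2<\infty$. We write $Z_{N,\xi}$ for the partition function, $\la\,\cdot\,\ra_\xi$ for the average over independent replicas $\sigma^1,\sigma^2,\dots$ from the Gibbs measure, and $R_{\ell,\ell'}=N^{-1}\sigma^\ell\cdot\sigma^{\ell'}$ for their overlaps. The letter $\xi$ always denotes i.i.d.\ couplings with a fixed law of mean zero and variance one, and $g$ denotes the standard Gaussian case.

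Under the Gaussian disorder, $N^{-1}\log Z_{N,g}$ converges to the value $\mathcal P$ of the Parisi formula \cite{Tal06,Pan14}. The same limit holds for every $\xi$ by the work of Talagrand \cite{Tal02}, Carmona and Hu \cite{CH} and Chatterjee \cite{Cha}. Auffinger and W.-K.~Chen \cite{AC} compared the averaged Gibbs measures in total variation under four matching moments. Y.-T.~Chen \cite{Chen} asked whether fewer moments characterize these measures. He proved that two moments suffice for the Ghirlanda--Guerra identities \cite{GG} and, in generic models, for the limiting spin distributions. More recent results treat spherical models \cite{SS} and the critical Sherrington--Kirkpatrick (SK) model \cite{CLSX,Pei}.

All of these results count the moments of a single coupling and take the independence of the couplings for granted. Their comparison arguments replace, or integrate by parts, one coupling while all the others are held fixed. Here we count joint moments instead. We call a disorder $\eta=(\eta_\bi)$ a \emph{$k$-wise copy} of $\xi$ if any $k$ of its coordinates have the same joint law as the corresponding coordinates of $\xi$. For Bernoulli couplings, this says exactly that all joint moments up to order $k$ match. We always take $k\ge2$, so that (\ref{H}) converges in $L^2$.

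This hypothesis is much weaker than independence. The $N^2$ signs of a Bernoulli SK model have a $k$-wise copy generated by $O(k\log N)$ random bits \cite{ABI}. When $k$ is close to $N$, nearly all of these couplings are deterministic functions of the others, and replacement arguments do not apply. Limited independence has been studied for random graphs and percolation \cite{AN,BGP}, but we know of no earlier result of this kind for spin glasses.

The first main result (Theorem~\ref{thm:gibbs}) states that every $k$-wise copy $\eta$ of $\xi$ satisfies
\begin{equation}\label{main}
\sup_{F:\Sigma_N^n\to[-1,1]}\big|\E\la F\ra_\eta-\E\la F\ra_\xi\big|\le \frac{Cn^2N}{k}
\qquad\text{if }k\ge Cn^2N\log^2(nN).
\end{equation}
No perturbation of the Hamiltonian is used, and the power of $N$ does not depend on the orders $p$ that are present. For the comparison with $g$, it is enough that the joint moments up to order $k$ be Gaussian. As a consequence, when $k/(N\log^2N)\to\infty$, the identities and the spin distributions in \cite{Chen} carry over to $\eta$. So does the description of the overlap array in Gaussian even models recently obtained by Aronow and Lopatto \cite{AL}. See Corollary~\ref{cor}.

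The second main result (Theorem~\ref{thm:parisi}) removes the logarithms for the free energy: the Parisi formula holds whenever $k/N\to\infty$.

The third main result (Theorem~\ref{thm:fail}) shows that $N$ is the correct order. In the zero-field SK model there are $cN$-wise independent Gaussian couplings for which the ground-state energy nearly attains the eigenvalue bound. At or below the critical temperature, such couplings can violate both the Parisi formula and the Ghirlanda--Guerra identities. Rounding them gives $cN$-wise independent Bernoulli couplings that violate the Parisi formula at sufficiently low temperature.

We prove the positive results by bounding Gibbs averages between functions of low degree. This is the standard strategy for limited independence \cite{Baz,Bra,DGJSV}, but the general bounds known to us give nothing for the SK model. Its Gibbs averages involve $2^N$ linear forms, while the bounds in \cite{KSV} are polynomial in the number of forms. Its partition function is close to a polynomial of degree of order $N$, and the bound in \cite{PTF} is quadratic in the degree, so it is already as large as the number of couplings. Our main step is to approximate $1/Z$ \emph{in relative error}, in degree $O(N\log^2N)$. For this we conjugate the resampling generator by $Z$, as in the method of Combes and Thomas \cite{CT}, and apply the numerical range theorem of Crouzeix and Palencia \cite{CP}.

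The counterexamples hide a nearly Boolean vector in the top eigenspace of the coupling matrix. This idea is due to Bandeira, Kunisky and Wein \cite{BKW}, who used it to give evidence for computational hardness. We need exact independence, which we obtain by rotating small blocks of coordinates. We also use the device of hiding a direction by matching moments \cite{DKS} and the Fourier correction of Alon, Goldreich and Mansour \cite{AGM}.

We do not know whether the factor $\log^2N$ is needed for the Gibbs measures, or whether a large fixed multiple of $N$ suffices for the Parisi formula. Our counterexamples concern the zero-field SK model only, and we do not show that they violate ultrametricity.

\paragraph{Organization of the paper.} Section~\ref{sec:gibbs} compares the Gibbs measures and Section~\ref{sec:parisi} the free energies. The counterexamples are built in Section~\ref{sec:fail}. Section~\ref{sec:approx} contains the approximation result on which Sections~\ref{sec:gibbs} and~\ref{sec:parisi} rest.

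\section{Total variation universality of Gibbs measures}\label{sec:gibbs}

We begin with some notation. Let $\mu=\bigotimes_{e\in I}\mu_e$ be a finite product of probability measures, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. A function of $x=(x_e)_{e\in I}$ has \emph{degree at most $d$} if it is a finite sum of bounded measurable functions, each depending on at most $d$ coordinates. If $X$ is a $k$-wise copy of a sample from $\mu$, then
\begin{equation}\label{transfer}
\E P(X)=\E_\mu P\qquad\text{for all $P$ of degree at most }k.
\end{equation}
The law of $X$ may be singular with respect to $\mu$, so inequalities between functions are meant to hold everywhere.

A \emph{spin system} consists of a probability measure $\pi$ on a finite set $S$ and real measurable functions $h_e(x_e,\sigma)$, $e\in I$, $\sigma\in S$. For $F:S\to\R$, put
\[
H_\sigma=\sum_eh_e(x_e,\sigma),\qquad Z_F=\sum_\sigma\pi(\sigma)F(\sigma)e^{H_\sigma},\qquad Z=Z_1,\qquad\la F\ra=Z_F/Z .
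\]
Let $v_e(x_e)=\max_\sigma|h_e(x_e,\sigma)|$. For $\lambda\ge1$, we say that the system has \emph{size $\lambda$} if
\[
\sum_e\E_\mu v_e^2\le\lambda^2\qquad\text{and}\qquad\log|S|\le\lambda^2 .
\]
We call it \emph{$\delta$-regular} if $v_e\le\delta$ and $\E_\mu h_e(\cdot,\sigma)=0$ for all $e$ and $\sigma$. Given a positive integer $K$, we set
\begin{equation}\label{taylor}
T(y)=\sum_{j=0}^{6K}\frac{y^j}{j!},\qquad
\tZ_F=\sum_\sigma\pi(\sigma)F(\sigma)T(H_\sigma),\qquad
U=\sum_\sigma\Big(\frac{5H_\sigma}{3K}\Big)^{6K},
\end{equation}
and $\tZ=\tZ_1$. The Taylor polynomial $T$ is positive on $\R$ because its degree is even. In a regular system, $\tZ_F$ and $U$ have degree at most $6K$. Unless stated otherwise, $C$ denotes an absolute constant that may change from line to line.

\begin{thm}\label{thm:gibbs}
There is a constant $C$, depending only on $B=\sum_p\beta_p^2$, with the following property. Let $N\ge2$, $n\ge1$ and $k\ge Cn^2N\log^2(nN)$, and let $\eta$ be a $k$-wise copy of $\xi$. Then the bound (\ref{main}) holds, and
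\begin{equation}\label{logistic}
\sup_{t\in\R}\left|\E\frac{Z_{N,\eta}}{Z_{N,\eta}+e^t}-\E\frac{Z_{N,\xi}}{Z_{N,\xi}+e^t}\right|\le\frac{CN}{k}.
\end{equation}
When $\xi=g$, both bounds hold for every disorder $\eta$ whose joint moments of total order at most $k$ agree with those of $g$.
\end{thm}

\begin{proof}[\bf Proof]
In Steps 1 and 2 we prove that, for every spin system of size $\lambda$, every $F:S\to[0,1]$ and every $k$-wise copy $X$,
\begin{equation}\label{general}
\big|\E\la F\ra(X)-\E_\mu\la F\ra\big|\le C\lambda^2/k\qquad\text{if }k\ge C\lambda^2\log^2(2\lambda).
\end{equation}
Set
\[
K=\lfloor k/28\rfloor,\qquad r=\lceil\log_2(4K)\rceil,\qquad\delta=1/(10r).
\]
For $C$ large, the condition on $k$ gives $K\ge4C_0\lambda^2r^2$, where $C_0\ge200$ is the constant of Proposition~\ref{prop:approx}.

\step1 We show that for a $\delta$-regular system of size $2\lambda$, there is a function $P$ of degree at most $16K$ with
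\begin{equation}\label{sandwich}
P\ge\la F\ra\qquad\text{and}\qquad\E_\mu\big(P-\la F\ra\big)\le\vep:=C\lambda^2/K .
\end{equation}
We may assume that $\vep\le1$.

The ratio $\tZ_F/\tZ$ lies in $[0,1]$. Considering the cases $U<1$ and $U\ge1$, we get from Proposition~\ref{prop:approx}(1) that
\[
\big|\la F\ra-\tZ_F/\tZ\big|\le U+3e^{-2K}.
\]
Take $b$ from Proposition~\ref{prop:approx}(2), and define
\[
P_F^-=\tZ_F(2b-b^2\tZ)-U-3e^{-2K}.
\]
This function has degree at most $16K$. Since
\[
\tZ_F(2b-b^2\tZ)=\frac{\tZ_F}{\tZ}\big(1-(1-b\tZ)^2\big),
\]
we have
\[
0\le\la F\ra-P_F^-\le(1-b\tZ)^2+2U+6e^{-2K}.
\]
By the same proposition, the right-hand side has mean at most $C\lambda^2/K$. Hence $P=1-P^-_{1-F}$ satisfies (\ref{sandwich}). The explicit formula for $b$ in Section~\ref{sec:approx} shows that the summands of $P$ are continuous in $\pi$ and bounded uniformly in $\pi$.

\step2 We now treat an arbitrary system of size $\lambda$ by inclusion--exclusion over its large coordinates.

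Call $x_e$ \emph{large} if $v_e(x_e)>\delta/2$, and let $p_e$ be the probability of this event. Then
\[
\sum_ep_e\le4\lambda^2/\delta^2\le K.
\]
If $x_e$ is not large, set $y_e=*$ and $u_e=x_e$. If it is large, set $y_e=x_e$ and draw $u_e$ independently from $\mu_e$ conditioned on not being large. (When $p_e=1$, let $u_e$ be a dummy point with $h_e(u_e,\cdot)=0$.) Under $\mu$, all the variables $y_e,u_e$ are independent. The same procedure turns $X$ into a $k$-wise copy of the family of pairs $(y_e,u_e)$.

Fix $y$, and let $J=\{e:y_e\ne*\}$. Absorb into $\pi$ the terms $h_e(y_e,\cdot)$ for $e\in J$, as well as the means of $h_e(u_e,\cdot)$ for $e\notin J$. Since $\E v_e(u_e)^2\le\E_\mu v_e^2$, this exhibits $\la F\ra$, as a function of $u$, as a Gibbs average in a $\delta$-regular system of size $2\lambda$. Let $P_y(u)\ge0$ be the majorant given by Step 1. Its mean over $u$ is at most $2$.

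For $A\subseteq J$, let $y_A$ be obtained from $y$ by setting the coordinates outside $A$ to $*$. With $m=6K$, define
\[
Q(y,u)=\binom{|J|}{m}+\sum_{A\subseteq J,\ |A|<m}P_{y_A}(u)\sum_{j=0}^m(-1)^j\binom{|J\setminus A|}{j}.
\]
Writing the binomial coefficients as sums over subsets shows that $Q$ has degree at most $16K+2m\le k$ in the pairs $(y_e,u_e)$.

The alternating sum equals $1$ if $A=J$. Otherwise it equals $\binom{|J\setminus A|-1}{m}$, since $m$ is even. Considering the cases $|J|<m$ and $|J|\ge m$, we obtain
\[
\la F\ra\le Q\le P_y(u)+\binom{|J|}m+\sum_{A\subseteq J}P_{y_A}(u)\binom{|J\setminus A|}{m}.
\]
Under the product law, integrate first over $u$ and then over $y$. The last two terms have total mean at most
\[
3\prod_e(1+p_e)\cdot\frac{(\sum_ep_e)^m}{m!}\le3e^K\Big(\frac e6\Big)^{6K}\le3e^{-3K}.
\]
So (\ref{transfer}) gives $\E\la F\ra(X)\le\E_\mu\la F\ra+\vep+3e^{-3K}$. The same bound for $1-F$ completes the proof of (\ref{general}).

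\step3 Suppose first that only finitely many $\beta_p$ are nonzero. Take $S=\Sigma_N^n$, include the external field in $\pi$, and let
\[
h_\bi(x_\bi,\sigma^1,\dots,\sigma^n)=\frac{\beta_p}{N^{(p-1)/2}}\,x_\bi\sum_{\ell=1}^n\sigma_\bi^\ell .
\]
This system has size $\lambda$ with $\lambda^2=(1+B)n^2N$, so (\ref{general}) gives (\ref{main}). For (\ref{logistic}), take $n=1$ and add to $\Sigma_N$ one state with $h_\bi=0$ and unnormalized weight $e^t$. Then apply (\ref{general}) to $F=\one_{\Sigma_N}$.

For an infinite mixture, fix $N$ and keep only the orders $p\le p_0$. The couplings are orthonormal under both disorders, so each of the $2^N$ energies converges in $L^2$ as $p_0\to\infty$. The bounds do not depend on $p_0$, and they pass to the limit by bounded convergence.

\step4 It remains to prove the assertion on Gaussian moments. As in Step 3, we may assume that the mixture is finite. Let $\varphi:\R^I\to[0,1]$ be one of the Gibbs averages above, viewed as a continuous function of the couplings.

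Replace each coupling by $M^{-1/2}$ times a sum of $M$ independent signs. As a system indexed by these signs, the model still has size $\lambda$, and it is $\delta$-regular for large $M$. Take the majorant from Step 1 and average it over permutations of the signs within each sum. The result is a polynomial $P_M$ in the normalized sums, of total degree at most $16K$. It satisfies $P_M\ge\varphi$ on the range of these sums, and $P_M-\varphi$ has mean at most $\vep$.

The coefficients of $P_M$ stay bounded as $M\to\infty$. Otherwise, after normalization, a subsequence would converge to a nonzero nonnegative polynomial with Gaussian mean zero. A subsequential limit $P$ of $P_M$ therefore satisfies $P\ge\varphi$ on $\R^I$, and
\[
\E\varphi(\eta)\le\E P(\eta)=\E P(g)\le\E\varphi(g)+\vep .
\]
Applying this also to $1-\varphi$ finishes the proof.
\end{proof}

Following \cite{Chen}, we call a model \emph{generic} if the monomials $x^p$ with $\beta_p\ne0$, together with the constants, span a dense subspace of $C([-1,1])$.

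\begin{cor}\label{cor}
For each $N$, let $\eta$ be a $k_N$-wise copy of $\xi$, where $k_N/(N\log^2N)\to\infty$.
\begin{enumerate}
\item[\rm(1)] If $\beta_p\ne0$, then for every $n$, uniformly in $F:\Sigma_N^n\to[-1,1]$,
\[
\E\la R_{1,n+1}^pF\ra_\eta-\frac1n\E\la R_{1,2}^p\ra_\eta\,\E\la F\ra_\eta-\frac1n\sum_{\ell=2}^n\E\la R_{1,\ell}^pF\ra_\eta\longrightarrow0 .
\]
\item[\rm(2)] In a generic model, the spin distributions and the overlap array have the same limits in law as under $g$. In particular, the limiting array is ultrametric.
\item[\rm(3)] If $\xi=g$ and $\beta_p=0$ for odd $p$, then the overlap array converges in law to the array of the Ruelle cascade of the Parisi measure, with absolute values taken when $h=0$.
\item[\rm(4)] Suppose that $(\log Z_{N,\xi}-a_N)/b_N$ converges in law, where $b_N\equiv1$ or $b_N\to\infty$. Then $(\log Z_{N,\eta}-a_N)/b_N$ has the same limit.
\end{enumerate}
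\end{cor}

\begin{proof}[\bf Proof]
For $\xi$ in place of $\eta$, part (1) is \cite[Theorem 2.1]{Chen}. Part (2) is \cite[Theorem 3.1]{Chen} and its proof, together with \cite{Pan13}. Part (3) is \cite[Theorem 1.2]{AL}. All three transfer to $\eta$ by (\ref{main}).

For (4), let $\zeta$ be an independent logistic variable. Then (\ref{logistic}) bounds the Kolmogorov distance between $\log Z_{N,\eta}+\zeta$ and $\log Z_{N,\xi}+\zeta$. If $b_N\to\infty$, then $\zeta$ is negligible. If $b_N\equiv1$, divide by the characteristic function of $\zeta$, which has no real zeros.
\end{proof}

For a finite mixture with Bernoulli couplings, the construction in \cite{ABI} produces a disorder satisfying the hypothesis of Corollary~\ref{cor} from $O(N\log^4N)$ random bits.

\section{Universality of the Parisi formula}\label{sec:parisi}

For the free energy we can afford to lose a factor $e^{o(N)}$ in the partition function. This allows us to dispense with the logarithms.

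\begin{thm}\label{thm:parisi}
For each $N$, let $\eta$ be a $k_N$-wise copy of $\xi$, where $k_N/N\to\infty$. Then $N^{-1}\log Z_{N,\eta}\to\mathcal P$ in probability. Moreover, $N^{-1}\max_\sigma H_{N,\eta}(\sigma)$ has the same limit in probability as under $g$.
\end{thm}

\begin{proof}[\bf Proof]
In Steps 1 and 2 we consider a $\frac1{20}$-regular system of size $\lambda$, an integer $K\ge4C_0\lambda^2$, and a $16K$-wise copy $X$. We take $\Lambda$ and $M=3e^{C\lambda^4/K}$ from Proposition~\ref{prop:approx}(3), and we fix $t\ge-K$ and $s>0$.

\step1 We claim that
\begin{equation}\label{upper}
\P\big(Z(X)>8Me^{t+s}\big)\le4\mu(Z>e^t)+e^{-s}+e^{-K}.
\end{equation}
Let $b=\Lambda\one_{\{Z\le e^t\}}$. Since $\Lambda$ is a contraction that fixes constants,
\[
\|b-1\|^2\le\mu(Z>e^t).
\]
Proposition~\ref{prop:approx}(3) also gives $\|\tZ b\|\le Me^t+e^{-K}\le2Me^t$.

The functions $(b-1)^2$, $(\tZ b)^2$ and $U$ have degree at most $16K$. By (\ref{transfer}) and Markov's inequality, the bounds
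\[
b\ge\tfrac12,\qquad|\tZ b|\le2Me^{t+s},\qquad U<1
\]
hold at $X$ outside an event whose probability is at most the right-hand side of (\ref{upper}). When they hold, $Z\le2\tZ\le8Me^{t+s}$.

\step2 We claim that
\begin{equation}\label{lower}
\P\Big(Z(X)<\frac{e^{t-s}}{64M^2}\Big)\le4\mu(Z<e^t)+e^{-s}+e^{-K}.
\end{equation}
Put
\[
f_\sigma=\one_{\{Z\ge e^t\}}\frac{e^{H_\sigma}}Z,\qquad b_\sigma=\Lambda f_\sigma,\qquad b=\sum_\sigma\pi(\sigma)b_\sigma=\Lambda\one_{\{Z\ge e^t\}} .
\]
As before, $\|b-1\|^2\le\mu(Z<e^t)$. We also have
\[
\sum_\sigma\pi(\sigma)\|e^{-H_\sigma/2}f_\sigma\|^2=\E_\mu\frac{\one_{\{Z\ge e^t\}}}{Z}\le e^{-t},
\qquad e^{-K}\|f_\sigma\|\le e^{-t-K/2}\le e^{-t/2},
\]
where the second estimate uses Proposition~\ref{prop:approx}(1). Hence the nonnegative function
\[
V=\sum_\sigma\pi(\sigma)\,T(-H_\sigma/2)^2\,b_\sigma^2,
\]
which has degree at most $16K$, satisfies $\E_\mu V\le4M^2e^{-t}$.

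Wherever $U<1$, the Cauchy--Schwarz inequality gives
\[
b^2\le Z\sum_\sigma\pi(\sigma)e^{-H_\sigma}b_\sigma^2\le4ZV.
\]
Now (\ref{lower}) follows as in Step 1, from the events $b\ge\frac12$, $V\le4M^2e^{s-t}$ and $U<1$.

\step3 We reduce the model (\ref{H}) to a regular system. For each $N$, first discard the orders $p>p_N$, with $p_N$ so large that the maximum over $\sigma$ of the absolute value of the discarded sum has mean at most $1$. This uses only the orthonormality of the couplings.

Next let $c_p=|\beta_p|N^{-(p-1)/2}$, and replace each coupling $x$ of order $p$ by
\[
x\one_{\{c_p|x|\le1/40\}}-\E\big[\xi_\bi\one_{\{c_p|\xi_\bi|\le1/40\}}\big].
\]
Under either disorder, the expected uniform change of the Hamiltonian is at most
\[
2\sum_pN^pc_p\,\E\big[|\xi_\bi|\one_{\{c_p|\xi_\bi|>1/40\}}\big]
\le80N\sum_p\beta_p^2\,\E\big[\xi_\bi^2\one_{\{c_p|\xi_\bi|>1/40\}}\big]=o(N).
\]
The resulting system is $\frac1{20}$-regular, of size $\lambda$ with $\lambda^2=(1+B)N$.

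Under independent couplings with finite variance, $N^{-1}\log Z_{N,\xi}\to\mathcal P$ in probability; see \cite{CH,Cha} and Step 2 in the proof of \cite[Theorem 2.1]{Chen}. Since $\pi$ is normalized, this means that $N^{-1}\log Z\to a:=\mathcal P-\log(2\cosh h)$ under $\mu$.

Apply (\ref{upper}) and (\ref{lower}) with $K=\lfloor k_N/16\rfloor$, $s=\vep N$ and $t=(a\pm\vep)N$. We have $t\ge-K$ for large $N$, and $\log M=O(1+N^2/k_N)=o(N)$. Letting $\vep\to0$ proves the first assertion.

The second follows by applying the first to $\beta H_{N,\eta}$ and letting $\beta\to\infty$, because
\[
0\le\beta^{-1}\log\sum_\sigma e^{\beta H_{N,\eta}(\sigma)}-\max_\sigma H_{N,\eta}(\sigma)\le\beta^{-1}N\log2.\qedhere
\]
\end{proof}

\section{Failure of universality at linear order}\label{sec:fail}

In this section we consider the zero-field SK model: $h=0$, $\beta_2=\beta>0$ and $\beta_p=0$ for $p\ge3$. Viewing the disorder as an $N\times N$ matrix, we have
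\[
H_{N,\eta}(\sigma)=\beta\,\sigma^\top W(\eta)\sigma,\qquad W(\eta)=\frac{\eta+\eta^\top}{2\sqrt N}.
\]
The spectrum of $W(g)$ follows the semicircle law on $[-\sqrt2,\sqrt2]$, and its extreme eigenvalues converge to the endpoints \cite{AGZ}. The critical value of $\beta$ is $1/\sqrt2$. We write
\[
\mathcal D(\eta)=\E\la R_{1,2}^2R_{1,3}^2\ra_\eta-\tfrac12\E\la R_{1,2}^4\ra_\eta-\tfrac12\big(\E\la R_{1,2}^2\ra_\eta\big)^2 .
\]
The Ghirlanda--Guerra identity with $n=p=2$ and $F=R_{1,2}^2$ states that $\mathcal D(g)\to0$. Below, $|\cdot|$ is the Euclidean norm, and ``with high probability'' means with probability tending to one as $N\to\infty$.

\begin{thm}\label{thm:fail}
\leavevmode
\begin{enumerate}
\item[\rm(1)] For every $\vep>0$ there are $c>0$ and $\lfloor cN\rfloor$-wise copies $\eta$ of $g$ such that, with high probability,
\[
\max_\sigma N^{-1}\sigma^\top W(\eta)\sigma\ge\sqrt2-\vep .
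\]
\item[\rm(2)] For every $\beta\ge1/\sqrt2$ there are $c>0$ and $\lfloor cN\rfloor$-wise copies $\eta$ of $g$ such that, for all large $N$,
\[
\P\big(N^{-1}\log Z_{N,\eta}\ge\mathcal P+c\big)\ge\tfrac13,\qquad
\E\la R_{1,2}^2\ra_\eta\ge\E\la R_{1,2}^2\ra_g+c,\qquad|\mathcal D(\eta)|\ge c .
\]
\item[\rm(3)] For every $\vep>0$ there are $c>0$ and $\lfloor cN\rfloor$-wise independent symmetric signs $\eta$ such that, with high probability,
\[
\max_\sigma N^{-1}\sigma^\top W(\eta)\sigma\ge2/\sqrt\pi-\vep.
\]
If $\vep$ is small enough, the Parisi formula fails for these signs at all sufficiently large $\beta$.
\end{enumerate}
\end{thm}

We need a distribution that is close to the vertices of a cube and has five Gaussian moments.

\begin{lem}\label{lem:design}
For every $\vep>0$ there are $s\ge2$ and a function $f:\R^s\setminus\{0\}\to[0,\infty)$, homogeneous of degree zero, with the following properties. On the unit sphere, $f-1$ is a finite sum of spherical harmonics of degree at least $6$. For a standard Gaussian vector $z$,
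\[
\E\Big[f(z)\sum_{i=1}^s|z_i|\Big]\ge(1-\vep)s.
\]
\end{lem}

\begin{proof}[\bf Proof]
By continuity, there is a unit vector $\theta=(a,b,\dots,b)$ with $a,b\ge0$ and $\sum_i\theta_i^4=3/(s+2)$. Since $a^4\le3/(s+2)$, we have $s^{-1/2}\sum_i\theta_i\to1$ as $s\to\infty$.

Let $\Theta$ be obtained from $\theta$ by a uniform permutation and independent uniform sign changes. Its moments up to order $5$ are those of the uniform measure on the sphere. Indeed, monomials with an odd exponent have mean zero, $\E\Theta_1^2=1/s$, $\E\Theta_1^4=3/(s(s+2))$, and $\E\Theta_1^2\Theta_2^2$ is then determined by $|\Theta|=1$.

On the sphere, let $f(z)$ be the multiple of $\E(z\cdot\Theta)^{2D}$ with average one. By the Funk--Hecke formula, $f$ is orthogonal to the harmonics of degrees $1$ to $5$. As $D\to\infty$, the measure with density $f$ converges weakly to the law of $\Theta$. Since $\E|z|/\sqrt s\to1$ for Gaussian $z$, it suffices to take $s$ large and then $D$ large.
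\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:fail}]
Fix a small $\vep>0$, and take $s$ and $f$ from Lemma~\ref{lem:design} with $\vep^2/4$ in place of $\vep$. Choose $\alpha\in(0,1)$ such that, with high probability, the top $d=\lceil\alpha N\rceil$ eigenvalues of $W(g)$ are within $\vep$ of $\sqrt2$. The constants in $O(\vep)$ below are absolute.

\step1 We define a planted disorder. For an $N\times d$ matrix $G$ of full rank, let $\mathcal K(G)$ be the law of $g$ conditioned on the top $d$ eigenvectors of $W(g)$ spanning the column space of $G$. Explicitly, the eigenvalues and the antisymmetric part of $g$ keep their laws, and the eigenvectors form uniform orthonormal bases of this space and of its complement. If $g\sim\mathcal K(G)$ and $O$ is orthogonal, then $OgO^\top\sim\mathcal K(OG)$.

Let $G$ have independent standard Gaussian entries, and draw $g\sim\mathcal K(G)$. Then $g$ is a standard Gaussian matrix. Let $u$ be independent and uniform on $\{\pm d^{-1/2}\}^d$.

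Split the sites into $\lfloor N/s\rfloor$ blocks of size $s$ and a remainder, and let $G_a$ consist of the rows of $G$ in block $a$. Given $(G,g,u)$, draw independent $s\times s$ orthogonal matrices $O_a$, where $O_a$ has density $f(O_aG_au)$ with respect to Haar measure. Let $O$ be the block diagonal matrix formed by the $O_a$ and the identity on the remainder. Set
\[
\eta^0=OgO^\top,\qquad x=OGu .
\]

\step2 We show that, for some $c>0$, the law of $\eta^0$ is within $o(1)$ in total variation of the law of a $\lfloor cN\rfloor$-wise copy $\eta^1$ of $g$.

By Lemma~\ref{lem:design}, there is a finite expansion
\[
f(O_az)=1+\sum_l\varphi_l(O_a)\psi_l(z).
\]
Here the $\psi_l$ are orthonormal spherical harmonics of degree at least $6$, extended homogeneously with degree zero, and the $\varphi_l$ are bounded with Haar mean zero. Given $(G,g)$, the density of $(O_a)$ is therefore
\[
\rho=1+\sum_{A\ne\varnothing}\ \sum_{\mathbf l=(l_a)_{a\in A}}c(A,\mathbf l)\prod_{a\in A}\varphi_{l_a}(O_a),
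\qquad c(A,\mathbf l)=\E_u\prod_{a\in A}\psi_{l_a}(G_au).
\]

By polar coordinates, $\psi_l$ has norm one in Gaussian $L^2$ and is orthogonal to all polynomials of degree at most $5$. Its Hermite expansion thus gives
\[
\big|\E_G\psi_l(G_au)\psi_l(G_au')\big|\le|u\cdot u'|^6
\]
for unit vectors $u,u'$. Let $u'$ be an independent copy of $u$ and let $|A|=j$. The independence of the blocks $G_a$ and Khintchine's inequality yield
\[
\E\,c(A,\mathbf l)^2\le\E|u\cdot u'|^{6j}\le(6j/d)^{3j}.
\]

Let $\rho_{\rm low}$ be the sum of the terms of $\rho$ with $1\le|A|\le2k$, and let $\gamma=\sup_O|\rho_{\rm low}|$. There are at most $(eN/j)^j$ sets $A$ of size $j$. Hence, for some $C_1=C_1(f,\alpha)$,
\[
\E\gamma\le\sum_{j=1}^{2k}\big(C_1\sqrt{j/N}\big)^j .
\]
Take $k=\lfloor N/(8C_1^2)\rfloor$. The $j$-th term is at most $2^{-j}$ and tends to zero for fixed $j$, so $\E\gamma\to0$.

Now define
\[
\rho^*=\frac{\rho-\rho_{\rm low}+\gamma}{1+\gamma}\ge\frac{\rho}{1+\gamma}.
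\]
This is a probability density within $\gamma$ of $\rho$ in total variation. Every nonconstant term of $\rho^*$ involves more than $2k$ blocks, so any $2k$ of the $O_a$ are independent and Haar distributed under $\rho^*$.

Let $\eta^1=OgO^\top$ with $O$ drawn from $\rho^*$. Each entry of $\eta^1$ involves at most two of the $O_a$. Given $(G,g)$, any $k$ entries thus have the same law as if all the $O_a$ were independent and Haar distributed. In that case $OgO^\top$ would be a standard Gaussian matrix. So $\eta^1$ is a $k$-wise copy of $g$.

\step3 We describe $\eta^0$ and prove (1). Let $G'=OG$. Given $u$, a change of variables shows that $G'$ has density $\prod_af(G'_au)$ with respect to the Gaussian measure. Thus $x=G'u$ has independent blocks, each of Gaussian density $f$, and it is independent of the Gaussian matrix $G'(I-uu^\top)$. Given $(G',u)$, the law of $\eta^0$ is $\mathcal K(G')$. It follows that, conditionally on $x$,
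\begin{equation}\label{inv}
V\eta^0V^\top\stackrel{\rm(d)}=\eta^0\qquad\text{for every orthogonal $V$ with }Vx=x .
\end{equation}

Write $W=W(\eta^0)$ and $\hat x=x/|x|$, and let $\tau\in\Sigma_N$ be the vector of signs of $x$. The matrix $W$ has the same spectrum as $W(g)$, and $x$ lies in the span of its top $d$ eigenvectors. By the law of large numbers, $|x|^2/N\to1$, and $N^{-1}\sum_i|x_i|$ has a limit that is at least $1-\vep^2/4$. So, with high probability,
\begin{equation}\label{good}
\|W\|_{\rm op}\le2,\qquad|W\hat x-\sqrt2\hat x|\le\vep,\qquad|N^{-1/2}\tau-\hat x|\le\vep .
\end{equation}

For $\sigma\in\Sigma_N$, let $q(\sigma)=(\sigma\cdot\tau/N)^2$. Let $y_\sigma$ be the normalized projection of $\sigma$ on $x^\perp$, or a unit vector of $x^\perp$ determined by $x$ if the projection vanishes. Put $Y_\sigma=Ny_\sigma^\top Wy_\sigma$. On the event (\ref{good}), uniformly in $\sigma$,
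\begin{equation}\label{decomp}
\sigma^\top W\sigma=\sqrt2Nq(\sigma)+(1-q(\sigma))Y_\sigma+O(\vep)N .
\end{equation}
Taking $\sigma=\tau$ and using Step 2 proves (1), after rescaling $\vep$.

\step4 Let $\omega=\sqrt2\beta\ge1$. We show that if $\vep$ is small enough, depending on $\beta$, then
\begin{equation}\label{overlap}
\liminf_{N\to\infty}\E\la R_{1,2}^2\ra_{\eta^0}\ge\Big(1-\frac1{2\omega}\Big)^2 .
\end{equation}

Fix $t\in[0,1]$. The average of $\exp(tNy^\top Wy/\sqrt2)$ over $y$ in the unit sphere of $\R^N$ depends only on the spectrum of $W$, so its expectation is $e^{Nt^2/4}$. For uniform $y$, the normalized projection of $y$ on $x^\perp$ is uniform on the unit sphere of $x^\perp$ and independent of its distance to $y$. For large $N$, this distance is at most $\vep$ with probability at least $\frac12$. Together with (\ref{inv}), these facts give
\[
\E\big[\one_{\{\|W\|_{\rm op}\le2\}}e^{tY_\sigma/\sqrt2}\,\big|\,x\big]\le2e^{N(t^2/4+4\vep)}.
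\]
Here we used that the spectrum of $W$ is independent of $x$, by the definition of $\mathcal K$.

By the power series of the binary entropy, at most $2e^{N\mathcal S(q)}$ configurations have $q(\sigma)=q$, where
\[
\mathcal S(q)=\log2-\frac q2-\frac{q^2}{12}.
\]
Choose $t=t(q)=\max\{1-q,\frac12\}$. For $q\le\frac12$,
\[
t-\frac{t^2}4-\mathcal S(q)=\frac34-\log2-\frac{q^2}6>\frac1{100}.
\]
The same lower bound holds for $q>\frac12$, since $\mathcal S$ is decreasing. There are at most $N+1$ values of $q$. For small $\vep$, Markov's inequality therefore shows that, with high probability,
\[
\sum_{\sigma:\,q(\sigma)=q}e^{tY_\sigma/\sqrt2}\le e^{N(t-1/200)}\qquad\text{for all }q .
\]

If $q\le1-1/(2\omega)$, then $\omega(1-q)/t\ge1$. Raising the last inequality to this power and using (\ref{decomp}), we get
\[
\frac1N\log\sum_{\sigma:\,q(\sigma)=q}e^{H_{N,\eta^0}(\sigma)}\le\omega-\frac1{200}+\omega\,O(\vep).
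\]
On the other hand, $N^{-1}H_{N,\eta^0}(\tau)=\omega+\omega\,O(\vep)$. For small $\vep$, the Gibbs measure thus concentrates on $\{q(\sigma)>1-1/(2\omega)\}$.

Finally, $\la R_{1,2}^2\ra$ is the squared Frobenius norm of $N^{-1}\la\sigma\sigma^\top\ra$, so it is at least $\la q(\sigma)\ra^2$. This proves (\ref{overlap}).

\step5 We prove (2). The function $\beta\mapsto N^{-1}\E\log Z_{N,g}$ is convex, with derivative $\beta(1-\E\la R_{1,2}^2\ra_g)$. For $\beta<1/\sqrt2$ it converges to $\log2+\beta^2/2$ \cite{ALR}. For $\beta\ge1/\sqrt2$, the derivative is therefore at least $1/\sqrt2-o(1)$, which means that
\[
\limsup_{N\to\infty}\E\la R_{1,2}^2\ra_g\le1-1/\omega.
\]
By (\ref{overlap}) and Step 2,
\[
\Delta:=\E\la R_{1,2}^2\ra_{\eta^1}-\E\la R_{1,2}^2\ra_g\ge\frac1{4\omega^2}-o(1).
\]

Since $\beta^{-1}\log Z_{N,g}$ is nonincreasing in $\beta$, the annealed bound at $1/\sqrt2$ gives
\[
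\mathcal P\le\omega\big(\log2+\tfrac14\big)<0.95\,\omega.
\]
For small $\vep$, Step 3 shows that $N^{-1}\log Z_{N,\eta^1}\ge0.99\,\omega$ with high probability.

Let $\eta^2$ equal $\eta^1$ or $g$ according to an independent fair coin. It is again a $k$-wise copy of $g$, and both $\eta^1$ and $\eta^2$ satisfy the first two assertions of (2). A direct computation gives
\[
\mathcal D(\eta^2)=\tfrac12\mathcal D(\eta^1)+\tfrac12\mathcal D(g)+\tfrac18\Delta^2 .
\]
As $\mathcal D(g)\to0$, at least one of $|\mathcal D(\eta^1)|$ and $|\mathcal D(\eta^2)|$ exceeds $\Delta^2/20$ for each large $N$. We choose that disorder.

\step6 We prove (3). Let $\vartheta(y)=\tanh(y/\vep)$ and $\kappa=\E\vartheta'(z)=\E z\vartheta(z)$, where $z$ is a standard Gaussian variable. Note that $\kappa\to\sqrt{2/\pi}$ as $\vep\to0$. With $\phi(y)=\vartheta(y)-\kappa y$, we claim that
\begin{equation}\label{residual}
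\Phi:=N^{-3/2}\sum_{i,j}\tau_i\tau_j\,\phi(\eta^0_{ij})\longrightarrow0\qquad\text{in probability.}
\end{equation}

We work on the event $\max_i|\hat x_i|\le\frac12$, which depends only on $x$ and has high probability. By (\ref{inv}), we may write $\eta^0=V\bar\eta V^\top$, where $(x,\bar\eta)$ has the law of $(x,\eta^0)$ and, given $(x,\bar\eta)$, the matrix $V$ is a uniform rotation fixing $x$. As a function of $V$, the quantity $\Phi$ is Lipschitz for the Frobenius norm with constant $2\|\phi'\|_\infty\|\bar\eta\|_{\rm op}/\sqrt N$. This is bounded with high probability. By concentration on $SO(N-1)$ \cite[Section 4.4]{AGZ}, it suffices to prove that $\E[\Phi\mid x,\bar\eta]\to0$ in $L^1$.

Let $w_i$ be the $i$-th row of $\eta^0$, and let $P_i$ be the orthogonal projection on the span of $x$ and the $i$-th basis vector $\mathbf e_i$. Conjugating $\eta^0$ by a rotation that fixes $x$ and $\mathbf e_i$ applies the same rotation to $w_i$. Hence, given $x$, $\bar\eta$, $P_iw_i$ and $|w_i|$,
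\[
\eta^0_{ij}\stackrel{\rm(d)}=m_{ij}+r_{ij}\zeta,\qquad m_{ij}=(P_iw_i)_j,\qquad r_{ij}=\frac{|(I-P_i)w_i|\,|(I-P_i)\mathbf e_j|}{\sqrt N},
\]
where $\zeta/\sqrt N$ is a coordinate of a uniform unit vector in $\R^{N-2}$. Since $\phi$ is odd, the conditional mean of $\phi(\eta_{ij}^0)$ has absolute value at most
\begin{equation}\label{entry}
|m_{ij}|\,\big|\E_\zeta\phi'(r_{ij}\zeta)\big|+\|\phi''\|_\infty m_{ij}^2 .
\end{equation}

Because $|\hat x_i|\le\frac12$, we have $|P_iw_i|^2\le2(\eta^0\hat x)_i^2+2(\eta^0_{ii})^2$. In the construction of Step 1, $\eta^0$ and $g$ have the same operator norm, and their diagonal blocks have the same Frobenius norms. Therefore
\[
\E\sum_{i,j}m_{ij}^2=O(N).
\]
Moreover, $|w_i|^2/N\to1$ in probability, uniformly in $i$, by Step 2 and Chebyshev's inequality. Also $\sum_j|P_i\mathbf e_j|^2=2$. So $r_{ij}\to1$ in probability for a uniformly chosen pair $(i,j)$. As $\phi'$ is bounded and continuous with $\E\phi'(z)=0$, it follows that
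\[
\E\sum_{i,j}\big(\E_\zeta\phi'(r_{ij}\zeta)\big)^2=o(N^2).
\]
By the Cauchy--Schwarz inequality, the sum of (\ref{entry}) over $i,j$ has mean $o(N^{3/2})$. This proves (\ref{residual}).

Now round the entries: replace each entry $y$, independently, by a sign with mean $\vartheta(y)$. Applied to $\eta^1$, this produces $k$-wise independent symmetric signs. Applied to $\eta^0$, it produces a matrix $\eta$ whose law is within $o(1)$ of theirs in total variation. By (\ref{residual}), (\ref{decomp}) and Chebyshev's inequality for the rounding, with high probability,
\[
N^{-1}\tau^\top W(\eta)\tau=\kappa N^{-1}\tau^\top W\tau+o(1)\ge\kappa\big(\sqrt2-O(\vep)\big).
\]
The right-hand side tends to $2/\sqrt\pi$ as $\vep\to0$, which proves the first assertion of (3).

Let $E_*$ be the limit of $\max_\sigma N^{-1}\sigma^\top W(g)\sigma$. It is the minimum of the zero-temperature Parisi functional \cite{AC2}, and $2/\sqrt\pi$ is the value of this functional at the zero measure. The minimizer is unique and has infinite support \cite{ACZ}, so $E_*<2/\sqrt\pi$. Since $\mathcal P\le\log2+\beta E_*$, the last assertion follows.
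\end{proof}

\section{Weighted approximation by functions of low degree}\label{sec:approx}

We return to the general spin systems of Section~\ref{sec:gibbs} and to the notation (\ref{taylor}). For a bounded operator $A$ on a complex Hilbert space, let
\[
\mathcal W(A)=\{(Af,f):\|f\|=1\}
\]
be its numerical range. The theorem of Crouzeix and Palencia \cite{CP} states that
\begin{equation}\label{crouzeix}
\|\chi(A)\|\le(1+\sqrt2)\sup_{z\in\mathcal W(A)}|\chi(z)|
\end{equation}
for every polynomial $\chi$, and hence for every entire function $\chi$.

\begin{prop}\label{prop:approx}
There are absolute constants $C_0\ge200$ and $C$ with the following property. Let $r\ge2$ and $K\ge C_0\lambda^2r^2$ be integers, and let $\delta=1/(10r)$. Consider a $\delta$-regular system of size $\lambda$.
\begin{enumerate}
\item[\rm(1)] We have $\E_\mu U\le e^{-K}$ and $\|e^{\pm H_\sigma}\|\le e^{K/2}$. Wherever $U<1$,
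\[
|T(tH_\sigma)e^{-tH_\sigma}-1|\le e^{-2K}\qquad\text{for all $\sigma\in S$ and }|t|\le1 .
\]
\item[\rm(2)] If $2^r\ge4K$, there is a real function $b$ of degree at most $2K$ with
\[
\|1-b\tZ\|\le C\lambda/\sqrt K.
\]
\item[\rm(3)] If $r=2$, there is a linear contraction $\Lambda$ of $L^2(\mu)$ with $\Lambda1=1$ that maps bounded real functions to real functions of degree at most $2K$. With $M=3e^{C\lambda^4/K}$, it satisfies
\begin{align*}
\|\tZ\Lambda f\|&\le M\|Zf\|+e^{-K}\|f\|,\\
\|T(-H_\sigma/2)\Lambda f\|&\le M\|e^{-H_\sigma/2}f\|+e^{-K}\|f\| .
\end{align*}
\end{enumerate}
\end{prop}

\begin{proof}[\bf Proof]
Let $\E_e$ denote integration over the coordinate $x_e$, and let
\[
L=\sum_e(1-\E_e)
\]
act on complex $L^2(\mu)$. The operators $\Pi_J=\prod_{e\in J}(1-\E_e)\prod_{e\notin J}\E_e$, $J\subseteq I$, are mutually orthogonal projections that sum to the identity, and $L\Pi_J=|J|\Pi_J$. For bounded measurable $f$, the function $\Pi_Jf$ is defined everywhere, is bounded, and depends only on the coordinates in $J$.

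\step1 Let $w$ be either $Z$ or $e^{-H_\sigma/2}$. We locate the numerical range of the bounded operator $A=wLw^{-1}$.

In a sum over $e$, a prime indicates that the coordinate $x_e$ has been independently resampled. Then
\[
(Lf_1,f_2)=\tfrac12\sum_e\E(f_1-f_1')\overline{(f_2-f_2')}.
\]
The increment $\Delta_e=\log(w'/w)$ satisfies $|\Delta_e|\le v_e+v_e'\le\frac1{10}$. Set
\[
D(f)=(Lf,f),\qquad\Gamma(f)=6\lambda^2\|f\|^2+4\delta^2D(f).
\]
Splitting $f=\E_ef+(1-\E_e)f$ gives
\[
\E v_e^2|f|^2\le2\|f\|^2\,\E v_e^2+2\delta^2\|(1-\E_e)f\|^2.
\]
Since $\Delta_e^2\le2v_e^2+2(v_e')^2$, we deduce that
\begin{equation}\label{form}
\sum_e\E\Delta_e^2|f|^2\le\Gamma(f)\qquad\text{and}\qquad\sum_e\E\Delta_e^2\le4\lambda^2 .
\end{equation}

Expanding $(Af,f)=(L(f/w),wf)$ and $(A1,f)=(L(1/w),wf)$, we find
\begin{align*}
(Af,f)&=D(f)-\sum_e\E\big[(\cosh\Delta_e-1)\operatorname{Re}(f\overline{f'})\big]-i\sum_e\E\big[\sinh\Delta_e\operatorname{Im}(f\overline{f'})\big],\\
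(A1,f)&=\frac12\sum_e\E\big[(1-\cosh\Delta_e)\overline{(f+f')}+\sinh\Delta_e\,\overline{(f-f')}\big].
\end{align*}
Here $\cosh\Delta_e-1\le\Delta_e^2$, $|\sinh\Delta_e|\le\sqrt2|\Delta_e|$ and $|\operatorname{Im}(f\overline{f'})|\le|f||f-f'|$. By (\ref{form}), the symmetry between $x_e$ and $x_e'$, and the Cauchy--Schwarz inequality,
\begin{gather}
|\operatorname{Re}(Af,f)-D(f)|\le\Gamma(f),\qquad|\operatorname{Im}(Af,f)|\le2\sqrt{\Gamma(f)D(f)},\label{range}\\
|(A1,f)|\le2\lambda\big(\sqrt{\Gamma(f)}+\sqrt{D(f)}\big).\label{Aone}
\end{gather}

Let $\|f\|=1$ and $z=(Af,f)$, and recall that $\delta\le\frac1{20}$. If $D(f)\ge\lambda^2/\delta^2$, then $\Gamma(f)\le10\delta^2D(f)$, and (\ref{range}) gives $|\arg z|\le7\delta$. Otherwise $\Gamma(f)\le10\lambda^2$, and
\[
|z|\le\big(\sqrt{D(f)}+\sqrt{\Gamma(f)}\big)^2\le2\lambda^2/\delta^2.
\]
We conclude that
\begin{equation}\label{sector}
\mathcal W(A)\subseteq\{|z|\le200\lambda^2r^2\}\cup\{|\arg z|\le\pi/(2r)\}.
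\end{equation}

\step2 We apply (\ref{crouzeix}) to $\chi(A)=w\chi(L)w^{-1}$, where
\[
\chi(z)=e^{-(z/K)^r}\ \text{ for part (2)},\qquad\chi(z)=e^{-z^2/K}\ \text{ for part (3)}.
\]
In both cases $|\chi|\le1$ on the sector in (\ref{sector}). For part (3), the bound on the disk gives at once
\begin{equation}\label{weighted}
\|w\chi(L)f\|\le3e^{C\lambda^4/K}\|wf\| .
\end{equation}

For part (2), take $w=Z$ and write $\Theta(f)=K\|f\|^2+D(f)$. Since $K\ge2\lambda^2/\delta^2$, we have $\Gamma\le4\delta^2\Theta\le\Theta/100$. By (\ref{range}),
\[
\operatorname{Re}\big((A+K)f,f\big)\ge0.99\,\Theta(f),
\]
so $A+K$ is invertible. For $u=(A+K)^{-1}A1$, the bound (\ref{Aone}) gives $0.99\,\Theta(u)\le2.2\,\lambda\sqrt{\Theta(u)}$. Hence
\[
\|u\|\le3\lambda/\sqrt K.
\]

The entire function $\psi(z)=(\chi(z)-1)(z+K)/z$ satisfies $|\psi|\le4$ on $\mathcal W(A)$. Indeed, $|\chi(z)-1|\le2|z|/K$ for $|z|\le K$, and $|\chi-1|\le2$ on the rest of $\mathcal W(A)$ by (\ref{sector}). Since $\chi(A)1-1=\psi(A)u$, we obtain
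\begin{equation}\label{reciprocal}
\|Z\chi(L)(1/Z)-1\|\le30\lambda/\sqrt K .
\end{equation}

\step3 We prove the crude estimate
\begin{equation}\label{crude}
\|e^{tH_\sigma}f\|\le e^{C\lambda^2}\|e^Lf\|,\qquad|t|\le5,
\end{equation}
and deduce part (1).

The operator $e^{tH_\sigma}e^{-L}$ is a tensor product over $e$, so we consider one coordinate. Write $h=h_e(\cdot,\sigma)$ and $s=\E v_e^2$. Let $a$ be a constant and let $f_0$ have mean zero. Since $\E h=0$ and $|2th|\le\frac12$,
\[
\E\,e^{2th}|a+e^{-1}f_0|^2\le(1+Cs)|a|^2+C\sqrt s\,|a|\,\|f_0\|+\tfrac12\|f_0\|^2\le(1+C's)\|a+f_0\|^2 .
\]
Multiplying these operator norms over $e$ gives (\ref{crude}).

Taking $f=1$ yields $\|e^{\pm H_\sigma}\|\le e^{K/2}$ if $C_0$ is large. The inequality $(5y/(3K))^{6K}\le(2/e)^{6K}e^{5|y|}$ then gives
\[
\E_\mu U\le2|S|(2/e)^{6K}e^{C\lambda^2}\le e^{-K}.
\]
Finally, comparing power series shows that
\begin{equation}\label{remainder}
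|e^y-T(y)|\le2^{-6K}e^{2|y|}.
\end{equation}
If $U<1$, then $|H_\sigma|<3K/5$ for all $\sigma$. The relative error in (1) is then at most $2^{-6K}e^{9K/5}\le e^{-2K}$.

\step4 We pass to low degree by setting
\[
\Lambda=\sum_{|J|\le2K}\chi(|J|)\,\Pi_J .
\]
This is a contraction that fixes constants. Both choices of $\chi$ satisfy $\chi(j)\le e^{-2j}$ for $j>2K$; in part (2) this is where we use $2^r\ge4K$. Therefore
\[
\|e^L(\chi(L)-\Lambda)f\|\le e^{-2K}\|f\|\qquad\text{and}\qquad\|e^L\Lambda f\|\le e^{2K}\|f\| .
\]
By (\ref{crude}) and (\ref{remainder}), for $|t|\le1$ and $C_0$ large,
\begin{equation}\label{trunc}
\|e^{tH_\sigma}\chi(L)f-T(tH_\sigma)\Lambda f\|\le e^{C\lambda^2}\big(e^{-2K}+2\cdot2^{-6K}e^{2K}\big)\|f\|\le e^{-K}\|f\| .
\end{equation}
Averaging the case $t=1$ over $\pi$ gives
\begin{equation}\label{truncZ}
\|Z\chi(L)f-\tZ\Lambda f\|\le e^{-K}\|f\| .
\end{equation}

Part (3) follows from (\ref{weighted}), (\ref{trunc}) and (\ref{truncZ}). For part (2), take $b=\Lambda(1/Z)$. Jensen's inequality gives $1/Z\le\sum_\sigma\pi(\sigma)e^{-H_\sigma}$, so $\|1/Z\|\le e^{K/2}$. By (\ref{reciprocal}) and (\ref{truncZ}),
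\[
\|1-b\tZ\|\le30\lambda/\sqrt K+e^{-K/2}\le C\lambda/\sqrt K.\qedhere
\]
\end{proof}

\end{document}
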